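\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathcal E}

\title{Generalized Choice Structures and Basic AGM Revision:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonanno [Credible information, allowable information and belief revision, TARK 2019] characterized the generalized choice structures that are consistent with the basic AGM postulates when information may be credible, allowable or rejected. We give a short, self-contained proof of this characterization. By the Levi identity, the underlying AGM revision by a credible or allowable event $E$ can only be the theory of $f(E)\cap E$, where $f$ is the choice function. Both directions follow by substituting this one candidate into the definitions. The state space and the family of events are arbitrary. The language must contain at least two atoms, and we show that this requirement cannot be dropped.
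\end{abstract}

\section{Introduction}

The choice structures of revealed-preference theory were used in \cite{Bon09} as a semantics for AGM belief revision \cite{AGM85,Gae88}. In such a structure an agent starts out regarding the states in $f(\Omega)\subseteq\Omega$ as possible, and moves to the set $f(E)$ when informed of the event $E$. A valuation turns $f$ into a revision function defined on some of the formulas, and one asks whether this function can be completed in accordance with the AGM postulates.

In \cite{Bon19} Bonanno raised the same question for an agent who sorts information into three kinds. She revises by \emph{credible} information, contracts by the negation of \emph{allowable} information, and ignores \emph{rejected} information.\footnote{Operators of this form were introduced independently by Garapa \cite{Gar22}; see also \cite{GFR23}. They generalize credibility-limited revision \cite{Han01}.} The main result, Proposition~2 of \cite{Bon19}, identifies the structures for which, in every model, this behavior is generated by a function satisfying the six basic AGM postulates. As explained there, the proof makes use of a separate axiomatic notion, \emph{filtered belief revision}, which has its own representation theorem (Proposition~1 of \cite{Bon19}).\footnote{The proofs are deferred in \cite{Bon19} to the full version; see \cite{Bon20,Bon22}. We have not had access to the text of those proofs, and our comparison is with the route described in \cite{Bon19}.}

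Here we prove the main result without that axiom system or its representation theorem. The proof rests on the set
\[
g(E)=f(E)\cap E .
\]
Whether $E$ is credible or allowable, and whether or not it conflicts with the initial beliefs, the underlying AGM revision must consist of the formulas true throughout $g(E)$. This candidate satisfies four of the six postulates automatically. Just two things remain to be required of it:
\begin{enumerate}
\item it must be an expansion when $E$ meets $f(\Omega)$, which corresponds to $g(E)=f(\Omega)\cap E$;
\item it must yield the given contraction when $E$ is allowable, which corresponds to $f(E)=f(\Omega)\cup g(E)$.
\end{enumerate}
These two equations are Bonanno's conditions in another form. Necessity and sufficiency thus come from the same substitution, and the three separate cases in his conditions are recovered by elementary set algebra.

The tools are not new. Lemma~\ref{Levi} is the classical fact that the Levi identity \cite{Lev77} undoes the Harper identity \cite{Har76}; see \cite{Gae88}. Expansion of the revised beliefs by the input also occurs in Garapa's postulates \cite{Gar22,GFR23}. Its set-theoretic form, our $g$, appears in the work of Grimaldi, Martinez and Rodriguez \cite[Lemma~2.7]{GMR26}, whose Theorem~2.20 represents filtered revision for operators defined on all pairs of sets of worlds. That theorem involves neither valuations nor the completion of a partial function. Lemma~\ref{Ext} completes a partial function by full meet revision \cite{AGM85}; a similar completion is used for contraction in \cite{Bon23}. Letting atoms name events is the usual device in correspondence proofs, including Bonanno's. Our contribution is the reduction of the theorem to the two equations above.

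The main result is Proposition~\ref{Main} in Section~\ref{Sec:GCS}. Its proof needs only the two short lemmas of Section~\ref{Sec:Syn}. We show there that the same lemmas also give the representation theorem for filtered belief revision, so that both propositions of \cite{Bon19} are covered.

\section{The syntactic side}
\label{Sec:Syn}

Let $\Phi$ consist of the propositional formulas over a non-empty countable set of atoms. For $H\subseteq\Phi$, write $[H]^{PL}$ for its closure under classical consequence and put $H+\phi=[H\cup\{\phi\}]^{PL}$. We call $H$ \emph{closed} if $H=[H]^{PL}$ and \emph{consistent} if $[H]^{PL}\ne\Phi$. For closed $H$ the deduction theorem gives
\begin{equation}
\label{ded}
\psi\in H+\phi\quad\Longleftrightarrow\quad(\phi\to\psi)\in H .
\end{equation}
In particular, $H+\phi$ is consistent exactly when $\neg\phi\notin H$.

Fix a consistent closed set $K$ of initial beliefs. A \emph{basic AGM function} is a map $B^*_K:\Phi\to2^\Phi$ such that, for all $\phi,\psi\in\Phi$:
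\begin{center}
\begin{tabular}{ll}
(AGM1) & $B^*_K(\phi)$ is closed,\\
(AGM2) & $\phi\in B^*_K(\phi)$,\\
(AGM3) & $B^*_K(\phi)\subseteq K+\phi$,\\
(AGM4) & $K+\phi\subseteq B^*_K(\phi)$ whenever $\neg\phi\notin K$,\\
(AGM5) & $B^*_K(\phi)=\Phi$ exactly when $\phi$ is a contradiction,\\
(AGM6) & $B^*_K(\phi)=B^*_K(\psi)$ whenever $\phi$ and $\psi$ are logically equivalent.
\end{tabular}
\end{center}
Since $K+\phi=\Phi$ when $\neg\phi\in K$, the conjunction of AGM3 and AGM4 amounts to
\begin{equation}
\label{exp}
B^*_K(\phi)=K+\phi\quad\text{whenever }\neg\phi\notin K .
\end{equation}

\begin{definition}
A \emph{credibility partition} divides $\Phi$ into disjoint sets $\Phi_C$, $\Phi_A$, $\Phi_R$ of \emph{credible}, \emph{allowable} and \emph{rejected} formulas, each closed under logical equivalence, with the tautologies in $\Phi_C$ and the contradictions in $\Phi_R$. (The set $\Phi_A$ may be empty.) Given such a partition, the function \emph{induced} by a basic AGM function $B^*_K$ is
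\begin{equation}
\label{ind}
B^\circ_K(\phi)=
\begin{cases}
K&\text{if }\phi\in\Phi_R,\\
B^*_K(\phi)&\text{if }\phi\in\Phi_C,\\
K\cap B^*_K(\phi)&\text{if }\phi\in\Phi_A.
\end{cases}
\end{equation}
\end{definition}

On inputs that are not rejected, the induced function determines the inducing one.

\begin{lemma}
\label{Levi}
If a basic AGM function $B^*_K$ induces $B^\circ_K$, then $B^*_K(\phi)=B^\circ_K(\phi)+\phi$ for all $\phi\in\Phi_C\cup\Phi_A$.
\end{lemma}
\begin{proof}
The closed set $B^*_K(\phi)$ contains $\phi$ and includes $B^\circ_K(\phi)$, so it includes $B^\circ_K(\phi)+\phi$. Conversely, if $\psi\in B^*_K(\phi)$, then $\phi\to\psi$ lies in $B^*_K(\phi)$ by AGM1 and in $K$ by AGM3 and \eqref{ded}. Hence it lies in $B^\circ_K(\phi)$, and $\psi\in B^\circ_K(\phi)+\phi$.
\end{proof}

Moreover, the basic postulates need only be checked on the inputs one cares about.

\begin{lemma}
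\label{Ext}
Let $\Delta\subseteq\Phi$ be closed under logical equivalence. Any map $\Delta\to2^\Phi$ that satisfies AGM1--AGM6 for inputs in $\Delta$ extends to a basic AGM function.
\end{lemma}
\begin{proof}
Send $\phi\notin\Delta$ to $K+\phi$ if $\neg\phi\notin K$, and to $[\{\phi\}]^{PL}$ otherwise. This value is closed, contains $\phi$, obeys \eqref{exp}, is consistent exactly when $\phi$ is, and depends only on the equivalence class of $\phi$. So the postulates hold outside $\Delta$ as well, and none of them relates an input in $\Delta$ to an input outside it.
\end{proof}

The rest of this section recovers Proposition~1 of \cite{Bon19}. It is not used in Section~\ref{Sec:GCS}.

\begin{definition}
Given a credibility partition, a map $B^\circ_K:\Phi\to2^\Phi$ is a \emph{filtered belief revision function} when the following hold for every $\phi$.
\begin{enumerate}
\item[(F1)] For rejected $\phi$, $B^\circ_K(\phi)=K$.
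\item[(F2)] If $\neg\phi\notin K$, then $B^\circ_K(\phi)$ equals $K+\phi$ for credible $\phi$ and $K$ for allowable $\phi$.
\item[(F3)] If $\neg\phi\in K$, then $B^\circ_K(\phi)$ is closed and consistent; for credible $\phi$ it contains $\phi$; and for allowable $\phi$ it satisfies $B^\circ_K(\phi)\subseteq K\setminus\{\neg\phi\}$ and $B^\circ_K(\phi)+\neg\phi=K$.
\item[(F4)] Logically equivalent inputs receive the same value.
\end{enumerate}
\end{definition}

\begin{proposition}[Bonanno]
\label{Filt}
Fix a consistent closed set $K$ and a credibility partition. For $B^\circ_K:\Phi\to2^\Phi$, these statements are equivalent:
\begin{enumerate}
\item[(A)] $B^\circ_K$ satisfies (F1)--(F4);
\item[(B)] $B^\circ_K$ is induced by a basic AGM function.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{(A) implies (B).} For $\phi\in\Phi_C\cup\Phi_A$ put $B^*_K(\phi)=B^\circ_K(\phi)+\phi$. By (F2) and (F3), $B^\circ_K(\phi)$ is closed and omits $\neg\phi$, which gives AGM5. AGM1 and AGM2 hold by construction, \eqref{exp} by (F2), and AGM6 by (F4). Extend $B^*_K$ by Lemma~\ref{Ext}. Then \eqref{ind} holds for rejected $\phi$ by (F1), and for credible $\phi$ because $B^\circ_K(\phi)$ is closed and contains $\phi$. For allowable $\phi$ both sides of \eqref{ind} equal $K$ if $\neg\phi\notin K$. Otherwise (F3) and \eqref{ded} give
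\[
K\cap B^*_K(\phi)=\bigl(B^\circ_K(\phi)+\neg\phi\bigr)\cap\bigl(B^\circ_K(\phi)+\phi\bigr)=B^\circ_K(\phi).
\]

\emph{(B) implies (A).} (F1) is part of \eqref{ind}, (F2) follows from \eqref{exp}, and (F4) from AGM6. Unless $\phi$ is rejected, $B^*_K(\phi)$ is closed, is consistent and contains $\phi$. This gives all of (F3) except the inclusion $K\subseteq B^\circ_K(\phi)+\neg\phi$ for allowable $\phi$. That inclusion holds because $\psi\in K$ implies $(\phi\vee\psi)\in K\cap B^*_K(\phi)$.
\end{proof}

\section{Generalized choice structures}
\label{Sec:GCS}

We first recall the semantic notions of \cite{Bon19}.

\begin{definition}
A \emph{generalized choice structure} (GCS) consists of a non-empty set $\Omega$, pairwise disjoint families $\E_C,\E_A,\E_R\subseteq2^\Omega$ with $\Omega\in\E_C$ and $\varnothing\in\E_R$, and a map $f$ from $\E=\E_C\cup\E_A\cup\E_R$ to $2^\Omega$ satisfying
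\begin{enumerate}
\item $\varnothing\ne f(E)\subseteq E$ for $E\in\E_C$ (in particular, $f(\Omega)\neq\varnothing$),
\item $f(E)\cap E\ne\varnothing$ for $E\in\E_A$,
\item $f(E)=f(\Omega)$ for $E\in\E_R$.
\end{enumerate}
\end{definition}

A \emph{valuation} assigns a subset of $\Omega$ to each atom. Reading $\neg$ as complement and $\vee$ as union, it assigns a truth set $\|\phi\|$ to each formula. Given a valuation, the \emph{theory} of $X\subseteq\Omega$ is
\[
T(X)=\{\psi\in\Phi:X\subseteq\|\psi\|\}.
\]
This set is closed, and it is consistent exactly when $X\ne\varnothing$. Furthermore,
\begin{equation}
\label{T}
T(X)\cap T(Y)=T(X\cup Y)\qquad\text{and}\qquad T(X)+\phi=T(X\cap\|\phi\|).
\end{equation}
The first identity is immediate. The second follows from \eqref{ded}, since $X\subseteq\|\phi\to\psi\|$ means that $X\cap\|\phi\|\subseteq\|\psi\|$.

The initial beliefs are $K=T(f(\Omega))$, so that $\neg\phi\notin K$ exactly when $\|\phi\|$ meets $f(\Omega)$. The possible inputs form the set $\Psi=\{\phi:\|\phi\|\in\E\}$, and the agent's partial revision function is
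\[
B_{K,\Psi}(\phi)=T\bigl(f(\|\phi\|)\bigr)\qquad(\phi\in\Psi).
\]

\begin{definition}
A \emph{model} of a GCS is a valuation together with a credibility partition such that, for each $i\in\{C,A,R\}$, $\|\phi\|\in\E_i$ implies $\phi\in\Phi_i$.
\end{definition}

Every valuation belongs to a model: take $\Phi_i=\{\phi:\|\phi\|\in\E_i\}$ for $i=C,A$, and reject all other formulas. This is a credibility partition because equivalent formulas have equal truth sets, $\Omega\in\E_C$ and $\varnothing\in\E_R$.

\begin{definition}
A GCS is \emph{basic-AGM consistent} when each of its models admits a basic AGM function $B^*_K$ whose induced function $B^\circ_K$, given by \eqref{ind}, agrees with $B_{K,\Psi}$ on $\Psi$.
\end{definition}

For $E\in\E_C\cup\E_A$ put $g(E)=f(E)\cap E$. Then $\varnothing\ne g(E)\subseteq E$, and $g(E)=f(E)$ if $E\in\E_C$. The equivalence of (A) and (B) below is Proposition~2 of \cite{Bon19}; statement (C) is the form in which we prove it.

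\begin{proposition}
\label{Main}
Suppose that the language has at least two atoms. For any GCS, these statements are equivalent:
\begin{enumerate}
\item[(A)] The GCS is basic-AGM consistent.
\item[(B)] Every $E\in\E$ satisfies:
  \begin{enumerate}
  \item[(1a)] if $E\in\E_C$ meets $f(\Omega)$, then $f(E)=E\cap f(\Omega)$;
  \item[(1b)] if $E\in\E_A$ meets $f(\Omega)$, then $f(E)=f(\Omega)$;
  \item[(2)] if $E\in\E_A$ is disjoint from $f(\Omega)$, then $f(E)=f(\Omega)\cup E'$ for a non-empty $E'\subseteq E$.
  \end{enumerate}
\item[(C)] Every $E\in\E_C\cup\E_A$ satisfies:
  \begin{enumerate}
  \item[(C1)] $g(E)=f(\Omega)\cap E$ if $E$ meets $f(\Omega)$;
  \item[(C2)] $f(E)=f(\Omega)\cup g(E)$ if $E\in\E_A$.
  \end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(B) is equivalent to (C).} For $E\in\E_C$, (C1) is (1a). For $E\in\E_A$ meeting $f(\Omega)$, substituting (C1) into (C2) gives $f(E)=f(\Omega)$, which in turn implies both equations. For $E\in\E_A$ disjoint from $f(\Omega)$, (C2) gives (2) with $E'=g(E)$; conversely, intersecting the equation in (2) with $E$ shows that $E'=g(E)$.

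\medskip\noindent
\emph{(A) implies (C).} Fix $E\in\E_C\cup\E_A$ and $\omega\in\Omega$. Take distinct atoms $p,q$ and a model with $\|p\|=E$ and $\|q\|=\Omega\setminus\{\omega\}$. Let $B^*_K$ be as provided by (A). Then $B^\circ_K(p)=T(f(E))$, so Lemma~\ref{Levi} and \eqref{T} give
\[
B^*_K(p)=T(f(E))+p=T(g(E)).
\]
Substituting this into \eqref{exp} and \eqref{ind}, and using \eqref{T}, we obtain
\begin{align*}
T(g(E))&=K+p=T\bigl(f(\Omega)\cap E\bigr)&&\text{if $E$ meets $f(\Omega)$},\\
T(f(E))&=K\cap T(g(E))=T\bigl(f(\Omega)\cup g(E)\bigr)&&\text{if }E\in\E_A.
\end{align*}
Now $q\in T(X)$ exactly when $\omega\notin X$, so sets with the same theory agree on whether they contain $\omega$. The sets in (C1) and (C2) do not depend on the model, and $\omega$ was arbitrary. Hence (C1) and (C2) hold.

\medskip\noindent
\emph{(C) implies (A).} Fix a model. For each $\phi$ whose truth set $E=\|\phi\|$ lies in $\E_C\cup\E_A$, put
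\[
B^*_K(\phi)=T(g(E)).
\]
This value depends only on $E$, and $\varnothing\ne g(E)\subseteq E$, so AGM1, AGM2, AGM5 and AGM6 hold for these inputs. If $\neg\phi\notin K$, then $E$ meets $f(\Omega)$, and (C1) and \eqref{T} give $B^*_K(\phi)=K+\phi$, which is \eqref{exp}. Extend $B^*_K$ to a basic AGM function by Lemma~\ref{Ext}. For $\phi\in\Psi$ with $E=\|\phi\|$, the induced function takes the value
\[
B^\circ_K(\phi)=
\begin{cases}
T(f(\Omega))&\text{if }E\in\E_R,\\
T(g(E))&\text{if }E\in\E_C,\\
T\bigl(f(\Omega)\cup g(E)\bigr)&\text{if }E\in\E_A.
\end{cases}
\]
This equals $T(f(E))=B_{K,\Psi}(\phi)$, by the definition of a GCS in the first two lines and by (C2) in the third.
\end{proof}

The assumption on the language was used only in passing from (A) to (C). It holds automatically if the countable set of atoms in \cite{Bon19} is understood to be infinite, and with a single atom the proposition is false. To see this, take
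\[
\Omega=\{1,2,3\},\quad E=\{1,2\},\quad \E_C=\{\Omega,E\},\quad \E_A=\varnothing,\quad \E_R=\{\varnothing\}.
\]
The GCS with $f(\Omega)=f(\varnothing)=f(E)=E$ satisfies (B), and so it is basic-AGM consistent. Changing $f(E)$ to $\{1\}$ produces a GCS that violates (1a). With only one atom, however, states $1$ and $2$ satisfy the same formulas whenever $E$ is a truth set. The change therefore leaves $K$ and $B_{K,\Psi}$ unaltered in every model, and the new GCS is still basic-AGM consistent.

\end{document}
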